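\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\title{SEALPOL: Information-Theoretically Verifiable and Private Polynomial Evaluation with a Logarithmic Key over a Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a user who reads a polynomial with $k$ coefficients once, keeps a secret key, and delegates many evaluations to one computationally unbounded server. The INTERPOL algorithm verifies each result at cost $O(\sqrt k)$, while cryptographic algorithms need only $O(\log k)$. We show that the channel decides whether this gap can be closed.
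For a noiseless quantum channel we propose SEALPOL. Its key is a fixed classical string of $O(\log k)$ field elements. An evaluation costs the user $O(\log k)$ symbols and operations, or $O(\log^2k)$ if the input must also be hidden from the server. Security is unconditional and lasts for a number of queries exponential in the bit length of a symbol, provided that the queries are sequential and the user stops at the first rejection. In the same model we obtain single-server private information retrieval against a malicious server, with polylogarithmic key and communication.
For a classical channel we prove that the square root is unavoidable, even with interaction and a stateful user. Over a field of size $q>40k^2$, every perfectly correct algorithm with a key of $\sigma\le k/2$ symbols and a download of $\tau$ symbols per query can be fooled within $\lceil k/\tau\rceil$ queries with probability $\Omega(q^{-\sigma\tau/k})$.
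\end{abstract}

\section{Introduction}
A user who hands a computation to a remote server wants the answer to be correct, and often wants the question to stay secret. Fully homomorphic encryption provides both guarantees, in a model where the user pays for one expensive initialization and then asks many cheap queries \cite{GGP}. Sahraei and Avestimehr \cite{SA} studied verification in this model when the server is computationally unbounded. Their algorithm, \textsf{INTERPOL}, checks the evaluations of a polynomial with $k$ coefficients against secret parities. It sends the inputs in the clear, and its key, its download and its verification time are all of order $\sqrt k$. They point out that cryptographic algorithms need only $O(\log k)$ \cite{BGV}, and they ask for the best tradeoff between cost and error probability.

The obstacle is the reuse of the key. A single evaluation can be verified at logarithmic cost \cite{Raz,CCMTV}. The user stores the value of a multivariate version of the polynomial at a secret point, and asks for its restriction to a line through this point. The server, however, remembers the line, and two lines give the point away. Reusing so short a key has therefore been regarded as a benefit of computational assumptions \cite{Thaler,CKLR}.

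Our main contribution is an algorithm, \textsf{SEALPOL},\footnote{The name abbreviates \textbf{seal}ed \textbf{pol}ynomial evaluation.} that reuses one secret point with no computational assumption. It needs a noiseless quantum channel, and the user must ask its queries one at a time and stop once it catches the server cheating. Between queries the user holds only $O(\log k)$ classical field elements, and a query takes four messages of $O(\log k)$ symbols. For one more factor of $\log k$, the inputs are hidden from the server too. The polynomial is arbitrary, so it can encode a database. This gives unconditionally secure private information retrieval from one malicious server, at polylogarithmic cost, for a user who has read the database once.

The idea is to make the server prove that it has forgotten each query. The user sends a superposition of curves through the secret point. The server attaches to each curve the restriction of the polynomial, the user reads two values from it, and the server erases the restriction again. The user performs two secret parity checks. The first, in the standard basis, detects a wrong restriction, as in \textsf{INTERPOL}. The second, in the Fourier basis, detects a server that has kept information about the curve. We prove that, up to a small error, a query that passes both checks acts on the server's memory in a way that does not depend on the user's secrets. The key can then be used again.

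Our second contribution shows that the quantum channel is essential. Over a classical channel and a large field, error probability $q^{-c}$ requires either a key of linear size or a product of key size and download of about $ck$. This holds for every perfectly correct algorithm that supports $k$ queries, however much it interacts and however it updates its key. A rectangular version of \textsf{INTERPOL} meets the bound up to $2c$ key symbols. This determines the tradeoff asked for in \cite{SA} when the user is charged for its key and its download.

\section{Problem Statement}
\label{sec:statement}
Let $f(x)=a_0+\dots+a_{k-1}x^{k-1}$ be a polynomial over $\F_q$, where $k\ge2$. The user wishes to learn $f(x_1),\dots,f(x_m)$. A \emph{symbol} is a field element or, on a quantum channel, a register whose basis is indexed by the field. The channel is noiseless, and there is no prior entanglement.

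\subsubsection*{\bf The initialization phase}
The user reads $f$ and computes, with private randomness, two classical strings $K$ and $\tilde f$. The server receives $f$ and $\tilde f$. The user keeps the key $K$ and nothing else.

\subsubsection*{\bf At round $i$}
\begin{itemize}
\item The user receives $x_i\in\F_q$.
\item The two parties exchange finitely many messages. Both may use fresh randomness and may remember earlier rounds. On a classical channel, the symbols sent so far determine who sends the next symbol and when the round ends.
\item The user outputs a value $\hat y_i$ or rejects. A rejection is public and ends the whole interaction.
\end{itemize}
Rounds do not overlap. An \emph{adversary} knows $f$ and $\tilde f$, chooses each $x_i$ adaptively, plays the server, and is shown each $\hat y_i$. It has unlimited quantum memory and computational power. We are interested in the following properties.
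\begin{itemize}
\item {\bf Correctness:} With the honest server, the user outputs $\hat y_i=f(x_i)$ in every round with probability one.
\item {\bf Soundness:} The error probability $\mathcal P$ is the supremum, over all $f$ and all adversaries, of the probability that the user outputs some $\hat y_i\ne f(x_i)$ during the $m$ rounds.
\item {\bf Privacy:} In the \emph{dummy experiment}, the user runs every round on the input $0$. Whenever it does not reject, the adversary is shown $f(x_i)$ in place of $\hat y_i$. The leakage $\mathcal L$ is the supremum, over all $f$ and all adversaries, of the trace distance between the adversary's final states in the real and the dummy experiment. The dummy user never looks at the inputs, so a small $\mathcal L$ means that neither messages nor rejections reveal them.
\item {\bf Efficiency:} An algorithm has \emph{key size} $\sigma$ if $K$ takes at most $q^\sigma$ values, and \emph{download} $\tau$ if the server sends at most $\tau$ symbols of $\F_q$ per round. An \emph{operation} is a field operation, performed reversibly on quantum registers, or the Fourier transform or measurement of one symbol.
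\end{itemize}
The definitions apply verbatim when $f$ is a multivariate polynomial or a database.

\section{Main Results}
\label{sec:main}
Our first result reduces the cost of information-theoretic verification from $\sqrt k$ to $\log k$. As in \cite{SA}, an integer $c$ controls the error probability.

\begin{theorem}
\label{thm:seal}
Let $d=\lceil\log_2k\rceil$ and $Q=q^c\ge d+2$, and count symbols and operations over $\F_Q$. Over a quantum channel there is a correct algorithm whose key consists of $d+1$ classical symbols and never changes. It has two variants.
\begin{itemize}
\item With public inputs, a round takes $4$ messages, $O(\log k)$ symbols, $O(\log k)$ user operations and $O(k)$ server operations, and
\[
\mathcal P\le\frac{2m(d+1)}{Q-1}.
\]
\item With private inputs, a round takes $4(d+1)$ messages, $O(\log^2k)$ symbols, $O(\log^2k)$ user operations and $O(k\log k)$ server operations, and
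\[
\mathcal P\le\delta,\quad \mathcal L\le2\sqrt\delta,\quad\text{where }\delta=\frac{2m(d+1)^2}{Q-1}.
\]
\end{itemize}
\end{theorem}
\begin{rem}
The algorithm is \textsf{SEALPOL}, which we present in Section \ref{sec:seal}. Its initialization takes $O(k)$ operations and gives the server nothing beyond $f$. Any number of users can therefore query the same server with their own keys. The user's quantum operations are Fourier transforms, linear maps and measurements on $O(\log k)$ symbols.
\end{rem}
\begin{rem}
Two restrictions of the model matter. Queries must not overlap, since a server holding two curves at once could intersect them. Also, a key must be retired after a rejection, whereas \textsf{INTERPOL} tolerates rejections. A user with $\ell$ independent keys can continue until the $\ell$-th rejection. This multiplies the bounds on $\mathcal P$ and $\mathcal L$ by $\ell$, because an adversary against one key can simulate the others.
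\end{rem}

Our second result describes what a classical channel allows, even when no privacy is required.

\begin{theorem}
\label{thm:classical}
Let the channel be classical and let $\tau\ge1$ be an integer.
\begin{itemize}
\item If $q>40k^2$, $\sigma\le k/2$ and $m\ge\lceil k/\tau\rceil$, then every correct algorithm with key size $\sigma$ and download $\tau$ has
\[
\mathcal P>\tfrac1{4000}\,q^{-\sigma\tau/k}.
\]
\item For all integers $c,m\ge1$ there is a correct algorithm with download $\tau$, key size at most $ck/\tau+2c$, and $\mathcal P\le\tau q^{-c}$.
\end{itemize}
\end{theorem}
\begin{rem}
We prove Theorem \ref{thm:classical} in Section \ref{sec:classical}. The lower bound does not limit the number of messages, the upload, the size of $\tilde f$, or the user's memory after initialization. The attacking server deviates in only one round.
\end{rem}
\begin{rem}
Fix $k$, $m\ge k$ and $c\le k/16$, and let $q$ grow. By Theorem \ref{thm:classical}, the least value of $\sigma+\tau$ that achieves $\mathcal P=O(q^{-c})$ lies between $2\sqrt{ck}$ and $2\sqrt{ck}+2c+1$. By Theorem \ref{thm:seal}, a quantum channel achieves the same error with $\sigma+\tau=O(c\log k)$.
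\end{rem}

Since \textsf{SEALPOL} assumes nothing about the coefficients, it also applies to unstructured data.

\begin{theorem}
\label{thm:pir}
Let $f$ be a database of $N\ge4$ bits and let $\lambda\ge\log_2\log_2N$. In the model of Section \ref{sec:statement} with a quantum channel, there is a correct retrieval algorithm with the following properties.
\begin{itemize}
\item The key has $O(\lambda\log N)$ classical bits and is computed in one pass over the database.
\item A retrieval takes $O(\log N)$ messages and $O(\lambda\log^2N)$ qubits in total.
\item For $m\le2^\lambda$ retrievals, $\mathcal P\le2^{-\lambda}$ and $\mathcal L\le2^{-\lambda}$.
\end{itemize}
The bounds remain valid if, between retrievals, the adversary flips entries and announces their positions to the user.
\end{theorem}
\begin{rem}
Theorem \ref{thm:pir} is proved in Section \ref{sec:multi}. Without a key, single-server quantum private information retrieval needs $\Omega(N)$ qubits \cite{Nayak,BB}, even given a setup that is independent of the database \cite{ABC}. The attack behind these bounds runs the protocol on a superposition of databases. Aharonov et al.\ \cite[Sec.~1.3]{ABC} ask for a way to tie a \emph{malicious} server to one classical database, and ask what is then achievable. Theorem \ref{thm:pir} shows that one secret evaluation of the database suffices.
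\end{rem}

\subsection{Comparison with Prior Works}
With a classical channel, the user's \emph{time} can be brought far below $\sqrt k$, through interaction \cite{SMA} or through a data structure that needs no server \cite{KU}. In both cases the user stores more than the polynomial itself. Short keys are known for one-time use \cite{Raz,CTY,CCMTV}, and for repeated use under cryptographic assumptions \cite{GGP,BGV,CKLR}.

Linear lower bounds on the product of storage and communication are known at constant error for non-interactive proofs \cite{CCMT} and for checking a passive memory \cite{NR}. Related bounds hold for classical private retrieval with preprocessing \cite{ISW}. Theorem \ref{thm:classical} covers an active, interactive server and gives the dependence on the error with its leading constant. Its proof combines the idea of learning from honest rounds, used by Naor and Rothblum \cite{NR}, with the likelihood-ratio view of forgery from authentication theory \cite{Maurer}.

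Van Dam and Yuan \cite{vDY} showed that quantum fingerprints beat the bound of \cite{NR}. Their adversary alters a passive memory, and their checker stores quantum states. For private retrieval, Le Gall \cite{LeGall} and Kerenidis et al.\ \cite{KLLR} achieve sublinear and polylogarithmic communication. The latter let one quantum server play the servers of a classical scheme \cite{BF,CGKS} in turn, and our private variant follows the same outline. These protocols are private against honest servers, and against specious (semi-honest) servers that are assumed to hold a classical database \cite{ABC}. Quantum private queries \cite{GLM} and the decoy method of \cite{AS} give the user a chance of detecting a server that reads the input. In \textsf{SEALPOL} the input stays hidden even from a server that is willing to be caught.

Having a prover undo its computation, and testing that it is no longer entangled with the verifier, goes back to Watrous \cite{Watrous}. Rosenthal and Yuen \cite{RY} use this idea to synthesize states that are computable in polynomial space; see also \cite{HOZ}. Our Fourier check resembles a purity test \cite{BCGST}, and reusing a key when no disturbance is found was proposed for encryption in \cite{BBB}. What is new here is a test that lets one classical secret point be reused against the very party that processes the queries, for arbitrary data and with exponentially small error.

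Below, bold letters denote vectors over a field and sans-serif letters denote quantum registers. Vectors in Hilbert space need not be normalized.

\section{Description of \textsf{SEALPOL} and Proof of Theorem \ref{thm:seal}}
\label{sec:seal}
Write $\F=\F_Q$. Let $j_0,\dots,j_{d-1}$ be the binary digits of $j$, and define
\[
g(z_0,\dots,z_{d-1})=\sum_{j=0}^{k-1}a_j\prod_{l=0}^{d-1}z_l^{j_l}.
\]
Then $f(x)=g({\bf x})$ for ${\bf x}=(x,x^2,x^4,\dots,x^{2^{d-1}})$. Except when counting the server's operations, we use only that $g$ is a polynomial in $\nu$ variables of total degree at most $d$. Here $\nu=d$. The key is $({\bf r},y)$, where ${\bf r}\in\F^\nu$ is uniform and $y=g({\bf r})$.

A \emph{curve} is a formal polynomial $u(z)={\bf u}_0+{\bf u}_1z+{\bf u}_2z^2$ with coefficients in $\F^\nu$. An \emph{answer} is a polynomial $a\in\F[z]$ of degree at most $2d$. The correct answer to $u$ is $g\circ u$. Registers $\mathsf A$ and $\mathsf B$ hold curves and $\mathsf C$ holds an answer. The honest server acts on $\mathsf{BC}$ by
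\[
O\ket{u,a}=\ket{u,\,a+g\circ u}.
\]
For $\theta=({\bf r},{\bf w},s,t)$ with ${\bf w}\in\F^\nu$ and distinct $s,t\in\F$, let
\[
\mathcal U_\theta=\{u:\ u(s)={\bf r},\ u(t)={\bf w}\}.
\]
This set is a coset of $\mathcal V_{s,t}=\{(z-s)(z-t){\bf v}:{\bf v}\in\F^\nu\}$. Define
\[
\ket{\kappa_\theta}=Q^{-\nu/2}\sum_{u\in\mathcal U_\theta}\ket u_{\mathsf A}\ket u_{\mathsf B}\ket0_{\mathsf C}.
\]
Algorithm \ref{alg:query} uses this state to obtain $g({\bf w})$. We call it a \emph{sealed query}.

\begin{algorithm}
\caption{The sealed query $\mathrm{Seal}({\bf w},s,t)$}
\label{alg:query}
\begin{algorithmic}[1]
\Statex {\bf Input:} Key $({\bf r},y)$, point ${\bf w}$, distinct $s,t\in\F$.
\Statex {\bf Output:} A value for $g({\bf w})$, or a rejection.
\State Prepare $\ket{\kappa_\theta}$ and send $\mathsf{BC}$ to the server.
\State The server applies $O$ and returns $\mathsf{BC}$.
\State Measure the pair $(a(s),a(t))$, where $a$ is the content of $\mathsf C$, and nothing else. Reject if $a(s)\ne y$.
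\State Send $\mathsf{BC}$ to the server, which applies $O^{-1}$ and returns it.
\State Measure $\{\ket{\kappa_\theta}\bra{\kappa_\theta},\,I-\ket{\kappa_\theta}\bra{\kappa_\theta}\}$ on $\mathsf{ABC}$. Reject on the second outcome.
\State Return the measured value of $a(t)$.
\end{algorithmic}
\end{algorithm}

With public inputs, the user makes one sealed query at ${\bf w}={\bf x}$. With private inputs, it queries $d+1$ points of a random line through ${\bf x}$, one after the other, and interpolates. For this purpose fix distinct nonzero $\alpha_0,\dots,\alpha_d\in\F$ and put $\gamma_j=\prod_{l\ne j}\alpha_l/(\alpha_l-\alpha_j)$. For every ${\bf b}\in\F^\nu$,
\begin{equation}
\label{eq:interp}
g({\bf x})=\sum_{j=0}^d\gamma_j\,g({\bf x}+\alpha_j{\bf b}).
\end{equation}
Algorithm \ref{alg:main} summarizes both variants.

\begin{algorithm}
\caption{\textsf{SEALPOL}}
\label{alg:main}
\begin{algorithmic}[1]
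\Statex {\bf Initialization:}
\State Draw ${\bf r}\in\F^\nu$ uniformly and store $({\bf r},g({\bf r}))$.
\Statex {\bf A round with public input ${\bf x}$:}
\State Draw $s\in\F\setminus\{0\}$ uniformly. Output $\mathrm{Seal}({\bf x},s,0)$.
\Statex {\bf A round with private input ${\bf x}$:}
\State Draw ${\bf b}\in\F^\nu$ uniformly.
\For{$j=0,\dots,d$, sequentially,}
\State Draw a uniform pair $(s,t)$ of distinct elements of $\F$.
\State $y_j=\mathrm{Seal}({\bf x}+\alpha_j{\bf b},s,t)$.
\EndFor
\State Output $\sum_j\gamma_jy_j$.
\Statex If any sealed query rejects, reject at once.
\end{algorithmic}
\end{algorithm}

If the server is honest, every term of the superposition in step 3 of Algorithm \ref{alg:query} has $a(s)=g({\bf r})$ and $a(t)=g({\bf w})$. The measurement does not disturb the state, both checks pass, and $g({\bf w})$ is returned. Together with \eqref{eq:interp}, this proves correctness.

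Each message has $3\nu+2d+1$ symbols. To prepare $\ket{\kappa_\theta}$, the user puts ${\bf u}_2$ in uniform superposition, computes ${\bf u}_0$ and ${\bf u}_1$ as affine functions of it, and copies $\mathsf A$ into $\mathsf B$. In step 3 it computes two linear forms into ancillas and measures them. In step 5 it reverses the preparation and checks that all symbols are zero. This takes $O(\nu+d)$ operations, and the $\gamma_j$ take $O(d^2)$. The server computes $g\circ u$ by substituting one variable at a time. Stage $l$ produces $2^{d-l}$ polynomials of degree at most $2l$, with $O(l)$ operations each, for a total of $O(k)$. It then adds the result to $\mathsf C$ and reverses the intermediate work. This gives the costs in Theorem \ref{thm:seal}.

\subsection{Soundness of One Sealed Query}
Algorithm \ref{alg:main} calls Algorithm \ref{alg:query} in one of two modes. In both, ${\bf r}$ is uniform and the random choices below are independent.
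\begin{itemize}
\item In the \emph{hidden mode}, ${\bf w}$ is uniform and $(s,t)$ is a uniform pair of distinct elements. Let $\mathcal U$ be the set of all curves.
\item In the \emph{open mode}, ${\bf w}$ is fixed, $t=0$, and $s$ is uniform and nonzero. Let $\mathcal U$ be the set of curves with ${\bf u}_0={\bf w}$.
\end{itemize}
Given $(s,t)$, the set $\mathcal U_\theta$ is a uniformly random coset of $\mathcal V_{s,t}$ in $\mathcal U$. Hence a uniform element of $\mathcal U_\theta$ is uniform on $\mathcal U$ and independent of $(s,t)$.

Let $\mathsf E$ be the adversary's memory. By enlarging it, we may assume that the adversary applies unitaries $U_1$ and $U_2$ to $\mathsf{BCE}$ in steps 2 and 4. For a set $\mathcal S$ of answers, let $\Pi[\mathcal S]$ be the projector onto the corresponding basis states of $\mathsf C$. For $e\in\F$, put
\[
\mathcal S_{\theta,e}=\{a:\ a(s)=g({\bf r}),\ a(t)=g({\bf w})+e\}.
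\]
Register $\mathsf A$ is untouched until step 5. Therefore, when the query passes and returns $g({\bf w})+e$, it acts on $\mathsf E$ by the operator
\begin{equation}
\label{eq:kraus}
M_{\theta,e}=\E_{u\in\mathcal U_\theta}\,\bra{u,0}\,U_2\,\Pi[\mathcal S_{\theta,e}]\,U_1\,\ket{u,0}.
\end{equation}
The next lemma says that essentially only $e=0$ occurs, and that $M_{\theta,0}$ hardly depends on $\theta$. Let
\[
\epsilon=\frac{2d+2}{Q-1}.
\]

\begin{lemma}
\label{lem:one}
There is an operator $G$ on $\mathsf E$ of norm at most $1$, determined by $g$, $U_1$, $U_2$ and $\mathcal U$, with the following property. For every fixed vector $\psi$ on $\mathsf E$ and any further registers,
\begin{multline*}
\E_\theta\Big[\|(M_{\theta,0}-G)\psi\|^2+\sum_{e\ne0}\|M_{\theta,e}\psi\|^2\Big]\\
\le\epsilon\,\big(\|\psi\|^2-\|G\psi\|^2\big).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Define the contractions
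\begin{gather*}
G_u=\bra{u,0}\,U_2\,\Pi[\{g\circ u\}]\,U_1\,\ket{u,0},\\
G_\theta=\E_{u\in\mathcal U_\theta}G_u,\qquad G=\E_{u\in\mathcal U}G_u,
\end{gather*}
and let $\mu=\E_{u\in\mathcal U}\|G_u\psi\|^2$. For $u\in\mathcal U_\theta$, the correct answer lies in $\mathcal S_{\theta,0}$. Thus
\begin{equation}
\label{eq:split}
M_{\theta,e}={\bf 1}(e=0)\,G_\theta+N_{\theta,e},
\end{equation}
where $N_{\theta,e}$ is given by \eqref{eq:kraus} with $\mathcal S_{\theta,e}\setminus\{g\circ u\}$ in place of $\mathcal S_{\theta,e}$. We treat the two terms separately.

\emph{Wrong answers.} Let $\omega(u,a)=\|\Pi[\{a\}]\,U_1\ket{u,0}\psi\|^2$. Then $\sum_a\omega(u,a)=\|\psi\|^2$ and $\omega(u,g\circ u)\ge\|G_u\psi\|^2$. The squared norm is convex, $\bra{u,0}U_2$ is a contraction, and the sets $\mathcal S_{\theta,e}$ are disjoint. Hence
\[
\sum_e\|N_{\theta,e}\psi\|^2\le\E_{u\in\mathcal U_\theta}\sum_{\substack{a\ne g\circ u\\ a(s)=(g\circ u)(s)}}\omega(u,a).
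\]
After averaging over $\theta$, the curve $u$ is uniform on $\mathcal U$ and independent of $s$. The nonzero polynomial $a-g\circ u$ has at most $2d$ roots, so
\begin{equation}
\label{eq:bad}
\E_\theta\sum_e\|N_{\theta,e}\psi\|^2\le\frac{2d}{Q-1}\big(\|\psi\|^2-\mu\big).
\end{equation}

\emph{Correct answers.} Let $\chi$ be a nontrivial additive character of $\F$. Expand the vector-valued function $u\mapsto G_u\psi$ on $\mathcal U$ as
\[
G_u\psi=\sum_\xi\chi(\boldsymbol\xi_0\cdot{\bf u}_0+\boldsymbol\xi_1\cdot{\bf u}_1+\boldsymbol\xi_2\cdot{\bf u}_2)\,\hat\psi_\xi .
\]
Here $\xi=(\boldsymbol\xi_0,\boldsymbol\xi_1,\boldsymbol\xi_2)$ ranges over $(\F^\nu)^3$, with $\boldsymbol\xi_0={\bf0}$ in the open mode. We have $\hat\psi_0=G\psi$ and $\sum_\xi\|\hat\psi_\xi\|^2=\mu$. Averaging over a coset of $\mathcal V_{s,t}$ preserves the term $\xi$ if
\begin{equation}
\label{eq:survive}
st\,\boldsymbol\xi_0-(s+t)\,\boldsymbol\xi_1+\boldsymbol\xi_2={\bf0},
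\end{equation}
and cancels it otherwise.

For $\xi\ne0$, condition \eqref{eq:survive} has probability at most $2/(Q-1)$. Indeed, in the hidden mode some coordinate of its left side is a nonzero polynomial in $(s,t)$ of degree at most two. It vanishes on at most $2Q$ of the $Q(Q-1)$ pairs. In the open mode the condition reads $\boldsymbol\xi_2=s\boldsymbol\xi_1$, and holds for at most one $s$. Since the coset is uniform given $(s,t)$, Parseval's identity yields
\begin{align}
\E_\theta\|(G_\theta-G)\psi\|^2&=\sum_{\xi\ne0}\mathbb P\big(\eqref{eq:survive}\text{ holds}\big)\,\|\hat\psi_\xi\|^2\nonumber\\
&\le\frac2{Q-1}\big(\mu-\|G\psi\|^2\big).\label{eq:good}
\end{align}

By \eqref{eq:split}, \eqref{eq:bad}, \eqref{eq:good} and the triangle inequality, the quantity in the lemma is at most
\[
\frac1{Q-1}\Big(\sqrt{2d(\|\psi\|^2-\mu)}+\sqrt{2(\mu-\|G\psi\|^2)}\Big)^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
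\end{IEEEproof}

\subsection{Reusability and Privacy of \textsf{SEALPOL}}
Lemma \ref{lem:one} assumes that the adversary's state is independent of $\theta$. Replacing a passed query by $G$ preserves this independence, so the lemma can be applied to the next query. Moreover, the squared error of the replacement is at most $\epsilon$ times the squared norm that $G$ removes, and these losses add up to at most one over the whole interaction. The adversary may learn the curve of the one query that is rejected, but in the hidden mode that curve is uniform whatever the input. We make this argument precise in Appendix A, where we prove the following lemma.

\begin{lemma}
\label{lem:many}
If either variant of Algorithm \ref{alg:main} makes at most $T$ sealed queries, then $\mathcal P\le\epsilon T$. For the private variant, also $\mathcal L\le2\sqrt{\epsilon T}$.
\end{lemma}

Theorem \ref{thm:seal} follows by taking $T=m$ for public inputs and $T=m(d+1)$ for private inputs.

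\section{The Classical Channel and Proof of Theorem \ref{thm:classical}}
\label{sec:classical}
The algorithm for the second claim is \textsf{INTERPOL} with a rectangular matrix and a Reed--Solomon parity. Let $n=\lceil k/\tau\rceil$, and write the coefficients row by row into a $\tau\times n$ matrix $\Delta$, padded with zeros. The user draws $\rho\in\F_{q^c}$ uniformly, sets $\Lambda=[1,\rho,\dots,\rho^{\tau-1}]$, and stores $\rho$ and $\Lambda\Delta$. These are $c(n+1)\le ck/\tau+2c$ symbols. In each round the server returns $\Delta{\bf z}$, where ${\bf z}=[1,x,\dots,x^{n-1}]^T$. The user checks that the received vector $\hat{\bf v}$ satisfies $\Lambda\hat{\bf v}=(\Lambda\Delta){\bf z}$, and outputs $[1,x^n,\dots,x^{n(\tau-1)}]\hat{\bf v}$. Until it first sends a false vector, the adversary sees nothing that depends on $\rho$. That vector passes only if $\rho$ is a root of a nonzero polynomial of degree less than $\tau$. Thus $\mathcal P\le\tau q^{-c}$.

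For the lower bound we may take $m=\lceil k/\tau\rceil\le k$. Suppose for a contradiction that
\[
\mathcal P\le\eta:=\tfrac1{4000}\,q^{-\sigma\tau/k}.
\]
We show that in each round whose result the user cannot predict, the honest messages must be about $1/\eta$ times more likely given the key than without it. A key of $\sigma$ symbols cannot support this for $m$ rounds.

\subsection{Forging One Round}
Run the honest algorithm on a uniformly random polynomial $F$ of degree less than $k$, with independent uniform inputs $X_1,\dots,X_m$. Unless stated otherwise, probabilities refer to this execution. Let $H_i$ be the history of the first $i$ rounds. It consists of the inputs and all symbols sent, and we count the inputs among the user's symbols.

The user starts from $K$ and fresh randomness alone, and the probability of a history factors into one term for each party. This has the following standard consequence.
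\begin{itemize}
\item[$(*)$] Given $K$ and the history so far, the user's internal state is independent of $F$ and of the server's state. Its conditional law does not depend on the server's strategy.
\end{itemize}

For each symbol of the realized history, consider its conditional probability given $K$ and all earlier symbols. Let $Y_i$ and $Z_i$ be the products of these probabilities over the user's and the server's symbols in $H_i$, respectively. Define $\bar Y_i$ and $\bar Z_i$ in the same way, but without conditioning on $K$. Let $\pi$ be the probability of the realized key. The realized pair $(K,H_i)$ then has probability $\pi Y_iZ_i$, and $H_i$ has probability $\bar Y_i\bar Z_i$. Define $L_1,\dots,L_m$ by
\[
L_1\cdots L_i=\bar Z_i/Z_i .
\]
Call round $i$ \emph{undecided}, and set $J_i=1$, if
\[
\max_v\ \mathbb P\big(F(X_i)=v\mid K,H_{i-1},X_i\big)\le\tfrac12 .
\]
Otherwise set $J_i=0$.

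\begin{lemma}
\label{lem:forge}
For every $i\le m$ we have $\E[J_iL_i]\le2\eta$.
\end{lemma}
\begin{IEEEproof}
Consider an adversary that chooses uniform inputs and is honest before round $i$. In round $i$ it draws each of its symbols from the honest conditional distribution given the history alone. It acts arbitrarily on histories of honest probability zero.

Take a value of $(K,H_i)$ with positive honest probability. By $(*)$, the attack multiplies this probability by $L_i$. By $(*)$ and correctness, the user does not reject given this value. Hence, under the attack, round $i$ is undecided and accepted with probability at least $\E[J_iL_i]$.

The forged symbols depend only on the history. So, given $(K,H_{i-1},X_i)$, the polynomial $F$ has its honest conditional distribution and is independent of the user's verdict and output. In an undecided round, any output is therefore wrong with probability at least $1/2$. It follows that $\E[J_iL_i]/2\le\mathcal P$.
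\end{IEEEproof}

\subsection{Exhausting the Key}
Let $p_i=\max_f\mathbb P(F=f\mid K,H_i)$. By $(*)$, the triple $(f,K,H_i)$ has probability at most $q^{-k}Y_i$ for every $f$. Thus
\begin{equation}
\label{eq:post}
p_i\le\frac{q^{-k}}{\pi Z_i}=\frac{q^{-k}L_1\cdots L_i}{\pi\bar Z_i}.
\end{equation}
If $p_{i-1}\le1/8$, then fewer than $8k$ values of $X_i$ give $J_i=0$. To see this, suppose there are $n$ such values, and draw two independent polynomials from the conditional distribution of $F$. They agree at each of these points with probability at least $1/4$. They are identical with probability at most $1/8$, and otherwise agree at fewer than $k$ points. Hence $n/4<n/8+k$, that is, $n<8k$.

Now consider the following five events.
\begin{enumerate}
\item $\pi\ge q^{-\sigma}/5$.
\item $\bar Z_i\ge q^{-i\tau}/5$ for all $i\le m$.
\item $\bar Y_m\le5Y_m$.
\item $\sum_{i\le m}J_iL_i\le10m\eta$.
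\item Every round $i\le m$ with $p_{i-1}\le1/8$ is undecided.
\end{enumerate}
Each of the first four fails with probability at most $1/5$. For the first, $K$ takes at most $q^\sigma$ values. For the second, note that the reciprocal of the conditional probability of a symbol has conditional mean at most $q$. So $q^{-i\tau}/\bar Z_i$ is a nonnegative supermartingale that starts at $1$, and the maximal inequality applies. For the third, each user symbol multiplies $\bar Y/Y$ by a factor whose mean, given $K$ and the earlier symbols, is at most $1$. So $\E[\bar Y_m/Y_m]\le1$, and Markov's inequality applies. The fourth follows from Lemma \ref{lem:forge} and Markov's inequality. The fifth event fails with probability at most $8km/q<1/5$. We can therefore fix an outcome in which all five hold.

We claim that in this outcome every round is undecided. By \eqref{eq:post}, $p_0\le5q^{\sigma-k}\le5/q\le1/8$, so round $1$ is undecided. Suppose that rounds $1,\dots,i$ are undecided, where $1\le i<m$. Event 4 and the inequality of arithmetic and geometric means give
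\begin{equation}
\label{eq:amgm}
L_1\cdots L_i\le(10m\eta/i)^i.
\end{equation}
Substituting this and events 1 and 2 into \eqref{eq:post}, we obtain
\[
p_i\le25\cdot400^{-i}\Big[(m/i)^i\,q^{-(k-\sigma)(1-i\tau/k)}\Big].
\]
The bracket is at most $2^i$. If $2i\ge m$, this holds because $m/i\le2$ and $i\tau\le(m-1)\tau<k$. If $2i\le m-1$, then $i\tau<k/2$, so the power of $q$ is at most $q^{-k/4}\le2^{-k}$, while $(m/i)^i\le\binom mi\le2^k$. Hence $p_i\le25\cdot200^{-i}\le1/8$, and round $i+1$ is undecided by event 5. This proves the claim.

Inequality \eqref{eq:amgm} now also holds for $i=m$. As $m\tau\ge k$, it gives
\[
L_1\cdots L_m\le(10\eta)^m\le q^{-\sigma}/400 .
\]
On the other hand, $(K,H_m)$ is no more likely than $H_m$, which means that $\pi Y_mZ_m\le\bar Y_m\bar Z_m$. By events 1 and 3,
\[
L_1\cdots L_m\ge\pi Y_m/\bar Y_m\ge q^{-\sigma}/25 .
\]
This contradiction completes the proof of Theorem \ref{thm:classical}.

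\section{Generalization to Multivariate Polynomials and Proof of Theorem \ref{thm:pir}}
\label{sec:multi}
Algorithm \ref{alg:main} and Lemmas \ref{lem:one} and \ref{lem:many} apply to every polynomial $g$ over $\F$ with $\nu$ variables and total degree at most $d\le Q-2$. The key has $\nu+1$ symbols. A round costs the user $O(\nu+d)$ with a public input and $O(d(\nu+d))$ with a private input, although $g$ may have $\binom{\nu+d}d$ coefficients.

The polynomial may also change over time. Suppose that between rounds the adversary announces a polynomial $g'$ of degree at most $d$, and $g$ is replaced by $g+g'$ in both the real and the dummy experiment. The user replaces $y$ by $y+g'({\bf r})$ and sends nothing. The proof in Appendix A covers such updates. The updates themselves are not hidden.

To prove Theorem \ref{thm:pir}, let $\nu=d=\lceil\log_2N\rceil$ and index the database, padded with zeros, by $\{0,1\}^d$. Let $Q$ be the least power of two with $Q-1\ge2^{3\lambda+3}(d+1)^2$, so that $\log Q=O(\lambda)$. Take the multilinear extension
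\[
g({\bf z})=\sum_{{\bf j}\in\{0,1\}^d}f({\bf j})\prod_{l=0}^{d-1}\big(j_lz_l+(1-j_l)(1-z_l)\big),
\]
which agrees with $f$ on $\{0,1\}^d$. The user accumulates $g({\bf r})$ in one pass, and flipping an entry adds one product to this sum. To retrieve $f({\bf j})$, it runs the private variant on ${\bf x}={\bf j}$. The key has $d+1$ symbols and a retrieval takes $O(d^2)$ symbols. For $m\le2^\lambda$ we have $\epsilon T=2m(d+1)^2/(Q-1)\le2^{-2\lambda-2}$. Lemma \ref{lem:many} now gives the theorem.

\section*{Appendix A: Proof of Lemma \ref{lem:many}}
We describe the whole experiment by one pure state, and compare it with a vector in which every passed query is replaced by the operator of Lemma \ref{lem:one}.

\subsubsection*{\bf The purified experiment}
The user's coins are ${\bf r}$, the directions ${\bf b}$ of all rounds, and the parameters $s,t$ of all sealed queries. We keep them in a register that starts in the uniform superposition $\Omega$ and is only ever used as a control. The adversary's operations are unitary. Each input or update that it chooses is copied, in the standard basis, into a user register $\mathsf H$. Each measurement is replaced by an isometry that records the outcome in a user register. Tracing out the user's registers recovers the adversary's state in the original experiment.

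The key value $y=g({\bf r})$ is a function of the coins and $\mathsf H$, so the analysis needs no register for it. Likewise, when a sealed query passes and returns $g({\bf w})+e$, we record only the error $e$. The output of a round is then $g({\bf x})+e$ in the public variant and, by \eqref{eq:interp}, $g({\bf x})+\sum_j\gamma_je_j$ in the private variant. In both cases it is a function of $\mathsf H$ and the errors, and does not involve the coins.

The $n$-th sealed query is now an isometry $V_n$. On the branch in which no rejection has occurred, write $V_n=A_n+B_n$ for its passing and rejecting parts. The part $A_n$ applies the operators \eqref{eq:kraus}, controlled by the coins and $\mathsf H$, and records $e$. It leaves $\mathsf{ABC}$ in the all-zero state, so we drop these registers. The part $B_n$ writes $n$ into a flag held by the user and notifies the adversary.

Let $W_n$ be the isometry for all steps between sealed queries $n-1$ and $n$. These are the delivery of an output, the adversary's local work, and the copying of requests into $\mathsf H$. Let $W_{T+1}$ deliver the last output. No $W_n$ acts on the coins. All of $V_n$ and $W_n$ leave branches that were rejected earlier unchanged. This loses no generality, since further processing by the adversary cannot increase a trace distance.

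\subsubsection*{\bf The comparison vector}
Let $\phi_0$ be the initial unit vector of all registers other than the coins. Define
\[
\psi_n=W_n\phi_{n-1},\qquad\phi_n=G_n\psi_n .
\]
Here $G_n$ is the operator of Lemma \ref{lem:one} for the $n$-th query, and the $n$-th error is recorded as $0$. The operator $G_n$ is controlled by $\mathsf H$, which determines the current $g$ and, in the open mode, the point ${\bf w}$.

Split $\psi_n$ into orthogonal components according to the content of $\mathsf H$. For each fixed content, uniform coins give $\theta$ exactly the distribution of the relevant mode. In the private variant this holds because $\alpha_j\ne0$, so that ${\bf x}+\alpha_j{\bf b}$ is uniform. Applying Lemma \ref{lem:one} to each component and summing, we get
\begin{equation}
\label{eq:step}
\|A_n(\Omega\otimes\psi_n)-\Omega\otimes\phi_n\|^2\le\epsilon\big(\|\phi_{n-1}\|^2-\|\phi_n\|^2\big).
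\end{equation}
Let $\Psi_n$ be the true state after query $n$, and let
\[
\Phi_n=\Omega\otimes\phi_n+\sum_{l\le n}B_l(\Omega\otimes\psi_l).
\]
We have $\Psi_0=\Phi_0$ and $\Psi_n=V_nW_n\Psi_{n-1}$, while $V_nW_n\Phi_{n-1}-\Phi_n$ is the vector bounded in \eqref{eq:step}. Put $\Psi=W_{T+1}\Psi_T$ and $\Phi=W_{T+1}\Phi_T$. The triangle inequality and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:total}
\|\Psi-\Phi\|\le\sum_{n=1}^T\sqrt{\epsilon(\|\phi_{n-1}\|^2-\|\phi_n\|^2)}\le\sqrt{\epsilon T},
\end{equation}
because the differences of squared norms sum to at most $1$.

\subsubsection*{\bf Soundness}
A wrong output requires a passed query with nonzero error. The projector onto this event annihilates $\Phi$. By \eqref{eq:total}, the event has probability at most $\epsilon T$ in $\Psi$.

\subsubsection*{\bf Privacy}
Consider the private variant, and construct $\Psi'$ and $\Phi'$ in the same way for the dummy experiment. They satisfy \eqref{eq:total} as well. In the hidden mode, $G_n$ does not depend on the input that the user works with. When all errors vanish, both experiments deliver the same outputs. By induction, the vectors $\psi_n$ and $\phi_n$ are the same in the two experiments.

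We claim that $\Phi$ and $\Phi'$ have the same reduced operator on $\mathsf E$. Their $T+1$ summands carry different values of the user's flag, so the partial trace has no cross terms. The summand without a rejection is the same in both. Now consider the summand $B_n(\Omega\otimes\psi_n)$. Let $\varrho_h$ be the reduced operator on $\mathsf E$ of the component of $\psi_n$ in which $\mathsf H$ contains $h$. Let $\mathcal R_{g,\theta}$ be the completely positive map on $\mathsf E$ that describes a rejection in the $n$-th query, with polynomial $g$ and parameters $\theta$. The summand contributes
\[
\sum_h\E_\theta\,\mathcal R_{g_h,\theta}(\varrho_h),
\]
where $g_h$ is the current polynomial. For every $h$, and in both experiments, $\theta$ has the distribution of the hidden mode. This proves the claim, and in particular $\|\Phi\|=\|\Phi'\|$.

If $\epsilon T\ge1$ there is nothing left to prove. Otherwise $\Phi\ne0$ by \eqref{eq:total}. The trace distance between the pure states $\Psi$ and $\Phi/\|\Phi\|$ equals the distance from $\Psi$ to the line spanned by $\Phi$, and is thus at most $\sqrt{\epsilon T}$. The same holds for $\Psi'$ and $\Phi'/\|\Phi'\|$. Taking partial traces and using the claim, we conclude that $\mathcal L\le2\sqrt{\epsilon T}$.

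\end{document}
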